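\documentclass[11pt,a4paper]{article}
\usepackage{amsfonts,amsthm,amsmath,amssymb}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\SP}{\lVert \mathit{SP_w}(s,t)\rVert}
\newcommand{\SGP}{\lVert \mathit{SGP_w}(s,t)\rVert}
\newcommand{\SVP}{\lVert \mathit{SVP_w}(s,t)\rVert}
\newcommand{\Gc}[1]{G_{#1\text{corner}}}

\begin{document}

\title{Approximating shortest paths in weighted cubic meshes and planar convex meshes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let the cells of a mesh have arbitrary non-negative weights, and let $s$ and $t$ be two of its corners. We compare a shortest grid path $\mathit{SGP_w}(s,t)$, which moves between corners of a common cell, with a shortest path $\mathit{SP_w}(s,t)$ in the continuous space. Bose, Esteban, Orden and Silveira determined the worst-case ratio $\frac{\SGP}{\SP}$ for the three regular meshes of the plane, and proposed the 3-dimensional problem. We solve it for the mesh of unit cubes. The worst-case ratio is exactly $\sqrt{9-2\sqrt2-2\sqrt6}\approx1.13$ with $26$ neighbors per vertex, $\frac{1+\sqrt2}{\sqrt3}\approx1.39$ with $18$, and $\sqrt3$ with $6$. For unit cubes in $\mathbb R^d$ with $3^d-1$ neighbors it is $\Theta(\sqrt{\log d})$, and our two bounds are within a factor of $2$. In the plane, we prove the bound $1/\cos(\theta/2)$ for every edge-to-edge mesh of convex cells in which all corners of a cell are pairwise joined, where $\theta$ bounds the angle under which a corner of a cell sees an edge of that cell. The known bounds for triangles, for squares with $8$ neighbors and for hexagons with $12$ neighbors are special cases.
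\end{abstract}

\section{Introduction}

In the \emph{weighted region problem}~\cite{MP}, space is divided into cells, and each cell has a weight that gives the cost of traveling a unit distance inside it. Even in the plane, optimal paths cannot in general be computed exactly with arithmetic operations and radicals~\cite{DeC}. Approximation schemes exist, also in three dimensions~\cite{ADMS}, but they place many auxiliary points in each cell. Planners for robots and games often take a cheaper route and search a graph whose only vertices are the corners of the cells. We ask how much can be lost by doing so.

A \emph{mesh} is a locally finite, face-to-face subdivision of $\mathbb R^d$ into closed convex polytopes, its \emph{cells}. Each cell has a weight in $[0,\infty]$, and the weight of a point is the smallest weight of a cell containing it. The weighted length $\lVert\Pi\rVert$ of a polygonal path $\Pi$ is the integral of the weight along $\Pi$, while $|\cdot|$ denotes Euclidean length. For corners $s$ and $t$, we write $\SP$ for the infimum of $\lVert\Pi\rVert$ over all polygonal paths from $s$ to $t$. Restricting to paths that bend only at corners (\emph{vertex paths}) gives $\SVP$. Restricting to paths in a given graph on the corners (\emph{grid paths}) gives $\SGP$. Thus
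\begin{equation}\label{eq:order}
\SP\le\SVP\le\SGP .
\end{equation}
The \emph{worst-case ratio} of the graph is the supremum of $\frac{\SGP}{\SP}$ over all weights and all corners $s,t$ with $0<\SP<\infty$.

The \emph{cubic mesh} of $\mathbb R^d$ consists of the unit cubes with corners in $\mathbb Z^d$. For $1\le r\le d$, the graph $G_{d,r}$ joins two corners of a cube if they differ in at most $r$ coordinates. We denote its worst-case ratio by $\rho(d,r)$. In the notation of~\cite{BEOS}, which records the number of neighbors, $G_{2,1}=\Gc4$ and $G_{2,2}=\Gc8$. Likewise we write $\Gc6$, $\Gc{18}$ and $\Gc{26}$ for $G_{3,1}$, $G_{3,2}$ and $G_{3,3}$. Throughout,
\[
g_j=\sqrt j-\sqrt{j-1},\qquad C_d=\sqrt{g_1^2+\dots+g_d^2},\qquad H_d=1+\tfrac12+\dots+\tfrac1d .
\]
In particular, $C_2=\frac{2}{\sqrt{2+\sqrt2}}$ and $C_3=\sqrt{9-2\sqrt2-2\sqrt6}\approx1.1281$.

\subsection{Previous results}

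Bailey et al.~\cite{Bailey} found the worst-case ratios of the regular planar meshes for weights in $\{1,\infty\}$. Bose, Esteban, Orden and Silveira showed that the same constants hold for arbitrary weights. They obtained $2/\sqrt3$ for triangles~\cite{BEOStri}. Their main results in~\cite{BEOS} are the bounds $C_2$ for squares with $8$ neighbors and $\frac2{\sqrt{2+\sqrt3}}$ for hexagons with $12$ neighbors. That paper is our starting point, and its conclusions suggest bounding the ratios in three dimensions.

The closest 3-dimensional result is due to Nash, Koenig and Tovey~\cite{NKT}. For weights in $\{1,\infty\}$, they showed that $C_3$ is the tight bound on the ratio between shortest grid paths in $\Gc{26}$ and shortest \emph{vertex} paths. This gives $\rho(3,3)\ge C_3$. It does not give an upper bound on $\frac{\SGP}{\SP}$, even for those weights, because a shortest path among cubes may bend in the interior of an edge.

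For the edge graph of a general triangulated surface there are bounds in terms of the smallest angle, see~\cite{LMS} and, without weights,~\cite{Stretch}. Graphs whose vertices are the centers of the cells form a different model, see~\cite{KK}, which is not considered here.

\subsection{Our results}

The constants in~\cite{BEOS} are tight, so they cannot be lowered. We strengthen those results by removing the restriction to the plane in the case of squares, and the restriction to regular cells in the planar case. Table~\ref{tab:results} lists the bounds. The main one is $\rho(3,3)=C_3$: no choice of weights or obstacles makes $\Gc{26}$ worse than it is in empty space. Hence $\rho(d,d)=C_d$ for $d\le3$. This identity fails for all sufficiently large $d$ (Proposition~\ref{prop:large}), but it always holds up to a factor of $2$.

\begin{table}[htb]
\centering
\renewcommand{\arraystretch}{1.4}
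\small
\begin{tabular}{||l|c|c|c||}
\hline
Graph & Lower bound & Upper bound & \\ \hline
$\Gc{26}$ & $C_3\approx1.13$~\cite{NKT} & $C_3$ & Thm.~\ref{thm:26}\\ \hline
$\Gc{18}$ & $\frac{1+\sqrt2}{\sqrt3}\approx1.39$ & $\frac{1+\sqrt2}{\sqrt3}$ & Thm.~\ref{thm:18}\\ \hline
$\Gc{6}$ & $\sqrt3\approx1.73$ & $\sqrt3$ & Thm.~\ref{thm:18}\\ \hline
$G_{d,d}$ & $C_d\ge\frac12\sqrt{H_d}$ & $\sqrt{H_d}$ & Thm.~\ref{thm:d}\\ \hline
$G_{d,r}$ & $\max\{C_r,\sqrt{d/r}\}$ & $\sqrt{H_r+d/r-1}$ & Thm.~\ref{thm:d}\\ \hline
Planar convex, all chords & $1/\cos\frac\theta2$, if $\theta\ge\frac\pi3$ & $1/\cos\frac\theta2$ & Thm.~\ref{thm:plane}\\ \hline
\end{tabular}
\caption{Worst-case values of $\frac{\SGP}{\SP}$ for arbitrary non-negative weights. In the last row the worst case is also taken over all meshes with viewing angle at most $\theta$, see Section~\ref{sec:plane}.}
\label{tab:results}
\end{table}

\subsection{Comparison with the square and hexagonal case}

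The proofs in~\cite{BEOS} cut a shortest path and a companion grid path at their common points, and classify the polygons enclosed between them. In three dimensions the two paths need not meet, so there are no such polygons. We instead regard each passage of a coordinate from one integer to the next as a task. A continuous path carries out its tasks gradually. A grid path must carry out each of them at once, and saves length by grouping tasks into diagonal steps. The ratio is then at most the loss in rounding a fractional schedule to an integral one. A greedy rounding gives the right order of magnitude in every dimension. The exact constant for $\Gc{26}$ needs a dynamic program whose values are overestimated in a controlled way.

\section{Cubic meshes}

\subsection{Crossings and schedules}\label{sec:schedules}

In this subsection $d$ and $r$ are arbitrary. Fix a polygonal path $\Pi$ from $s$ to $t$ with $\lVert\Pi\rVert<\infty$. Subdivide it at points $s=p_0,p_1,\dots,p_n=t$ so that each open segment $p_{i-1}p_i$ lies in the relative interior of a single face of the mesh, of any dimension. Let $Q_i$ be a cheapest cell containing that segment, and let $\omega_i$ be its weight. Then $\lVert\Pi\rVert=\sum_i\omega_i|p_i-p_{i-1}|$. We call the indices $1,\dots,n$ \emph{times}.

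\begin{definition}
Fix a coordinate $k$. Let $i'<i''$ be consecutive elements of the set of indices $i$ for which the $k$-th coordinate of $p_i$ is an integer. If the two integers differ, this stretch of $\Pi$ is a \emph{crossing} of coordinate $k$, with \emph{window} $\{i'+1,\dots,i''\}$. A crossing is \emph{active} at the times in its window.
\end{definition}

Whether or not the two integers differ, the cells $Q_{i'+1},\dots,Q_{i''}$ project to the same unit interval of the $k$-th axis, since consecutive projections share a non-integer point. Both integers are endpoints of this interval. In particular, a crossing changes its coordinate by $\pm1$.

At most $d$ crossings are active at any time. Let $j$ be a crossing of coordinate $k$. The absolute changes of that coordinate at the times in the window of $j$ add up to at least $1$. Scale them down to numbers $x_{ij}\ge0$ with $\sum_ix_{ij}=1$, and let $x_i$ be the vector of the $x_{ij}$ over the crossings $j$ active at time $i$. Then
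\begin{equation}\label{eq:frac}
\Lambda:=\sum_i\omega_i|x_i|\le\lVert\Pi\rVert .
\end{equation}

\begin{definition}
A \emph{batch} is a time $i$ together with a set of $k$ crossings active at $i$, where $1\le k\le r$. Its cost is $\omega_i\sqrt k$. A \emph{schedule} for a set of crossings is a partition of the set into batches, and its cost is the sum of their costs. Several batches may have the same time.
\end{definition}

\begin{lemma}\label{lem:schedule}
In $G_{d,r}$, $\SGP$ is at most the cost of any schedule for all the crossings.
\end{lemma}

\begin{proof}
Start at $s$ and go through the batches in order of time. For each batch, apply the changes $\pm1$ of its crossings simultaneously. Consider a coordinate and a stretch $i'<i''$ as above. By induction on the stretches, this coordinate of the current vertex agrees with $p_{i'}$ after time $i'$, agrees with $p_{i''}$ after time $i''$, and takes no other value in between. Therefore we end at $t$, and each batch at time $i$ moves between two corners of $Q_i$. If the batch has $k$ crossings, the move is an edge of $G_{d,r}$ of weighted length at most $\omega_i\sqrt k$.
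\end{proof}

To prove $\rho(d,r)\le K$, it is thus enough to find, for every $\Pi$, a schedule of cost at most $K\Lambda$. Most of our lower bounds come from the following standard fact.

\begin{observation}\label{obs:lower}
If a vector $y$ satisfies $y\cdot(z'-z)\le|z'-z|$ for all adjacent vertices $z,z'$ of $G_{d,r}$, then $\rho(d,r)\ge|y|$.
\end{observation}

Indeed, with unit weights we have $\SGP\ge y\cdot(t-s)$ and $\SP=\SVP=|t-s|$, and the direction of $t-s$ can approach that of $y$.

\subsection{$\frac{\SGP}{\SP}$ ratio in $\Gc{26}$}

Let $d=r=3$, and put $\alpha=\sqrt2-1\approx0.4142$ and $\beta=\sqrt3-\sqrt2\approx0.3178$. Then $C_3^2=1+\alpha^2+\beta^2\approx1.2726$.

\subsubsection{Admissible tables}

We will sweep over the times. Between two times, at most two crossings will be in progress, and for each subset of them we keep an upper bound on the cost of scheduling that subset together with all completed crossings.

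A \emph{table} is a real function $T$ on the subsets of a set $D$ of at most two crossings. We identify these subsets with the corners of $[0,1]^D$. For $D=\{A,B\}$, the notation $T=T(\emptyset)+(a,b,c)$ means that $T(A)$, $T(B)$ and $T(AB)$ exceed $T(\emptyset)$ by $a$, $b$ and $c$. We then set
\[
m=\min\{a,b\},\qquad \ell=\max\{a,b\},\qquad u=c-\ell,\qquad v=c-m .
\]
Primed letters denote the same quantities for a table $T'$.

\begin{definition}
A table on at most one crossing is \emph{admissible} if it is non-decreasing. A table on two crossings is \emph{admissible} if $0\le a,b\le c$ and it has one of the following types.
\begin{itemize}
\setlength\itemsep{0em}
\item Type I: \ $\min\{a+b,(1+\beta)\ell\}\le c\le a+b$.
\item Type II: \ $c>a+b$, \ $u\le\beta v$, \ and \ $m\ge\beta(\sqrt2\,v-\ell)$.
\end{itemize}
\end{definition}

In type II, the number $e=u-m=v-\ell$ is positive and satisfies $\beta v-e\ge m\ge\beta(\alpha v+e)$. Hence
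\begin{equation}\label{eq:excess}
0<u-m\le\frac{\beta(1-\alpha)}{1+\beta}\,v\le\frac v7 .
\end{equation}

The \emph{pieces} of a table on $\{A,B\}$ are two affine functions. If $c\le a+b$, they interpolate $T$ on $\{\emptyset,A,AB\}$ and on $\{\emptyset,B,AB\}$, and have gradients $(a,c-a)$ and $(c-b,b)$. If $c>a+b$, they interpolate $T$ on $\{\emptyset,A,B\}$ and on $\{A,B,AB\}$, and have gradients $(a,b)$ and $(c-b,c-a)$. A table on fewer crossings has one piece, its affine interpolant. In all cases the pieces are at most $T$ at every corner.

Let $\widehat T$ be the maximum of the pieces on $[0,1]^D$. It interpolates $T$ linearly on each of the two triangles. Consequently, it is affine on each side of the square, and any affine function that is at most $T$ at the corners is at most $\widehat T$ everywhere on $[0,1]^D$.

\begin{lemma}\label{lem:trunc}
Let $T=T(\emptyset)+(a,b,c)$ be admissible, $\sigma>0$ and $1+\beta\le\lambda\le2$. Define the \emph{$(\sigma,\lambda)$-truncation} $T'=T(\emptyset)+(a',b',c')$ by
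\[
a'=\min\{a,\sigma\},\quad b'=\min\{b,\sigma\},\quad c'=\min\{c,\ a+\sigma,\ b+\sigma,\ \lambda\sigma\}.
\]
Then $T'\le T$, the table $T'$ is admissible, and $a',b',c'-a',c'-b'\in[0,\sigma]$. The gradient of each piece of $T'$ has squared norm at most $(1+(\lambda-1)^2)\sigma^2$.
\end{lemma}

\begin{proof}
The inequality $T'\le T$ and the four inclusions follow from the definition and $1\le\lambda\le2$.

Suppose $c'\le a'+b'$. Each of the four terms defining $c'$ is at least $\min\{a'+b',(1+\beta)\ell'\}$, so $T'$ has type I. Each gradient has entries in $[0,\sigma]$ with sum $c'\le\lambda\sigma$, which gives the bound.

Suppose $c'>a'+b'$. If $a\ge\sigma$ we would have $c'\le\min\{b+\sigma,2\sigma\}=a'+b'$. So $a'=a$, and likewise $b'=b$. Thus $T$ has type II, and passing to $T'$ keeps $m,\ell$ and lowers $u,v$ by the same amount. Hence $T'$ has type II. Up to order, its gradients are $(m',\ell')$ and $(u',v')$. Their first entries are at most $\beta\sigma\le(\lambda-1)\sigma$, and their second entries are at most $\sigma$.
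\end{proof}

\subsubsection{Bounding the ratio for one cell}

We first isolate the numerical estimates.

\begin{lemma}\label{lem:norm}
A vector $y\in[0,1]^3$ has $|y|\le C_3$ in each of the following cases.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(a)] Any two entries have sum at most $\sqrt2$, and all three have sum at most $\sqrt3$. This holds in particular if one entry is at most $\beta$ and the other two have sum at most $\sqrt2$.
\item[(b)] $\beta\max\{y_1,y_3\}\le y_2\le\beta$ and $y_1+y_2+y_3\le\sqrt3$.
\item[(c)] $y_2\le\beta y_1$ and $y_1+y_3\le\sqrt2+\min\{y_1/7,\ \sqrt2\beta(1-y_1)\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Sort the entries in decreasing order. Their partial sums are at most those of $(1,\alpha,\beta)$. Summation by parts gives $|y|^2\le y\cdot(1,\alpha,\beta)\le C_3|y|$.

(b) Write $y_2=\beta\xi$, so that $y_1,y_3\le\xi\le1$, and let $\xi_0=\sqrt3/(2+\beta)$. If $\xi\le\xi_0$, then $|y|^2\le(2+\beta^2)\xi_0^2<1.18$. Otherwise,
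\[
|y|^2\le(1+\beta^2)\xi^2+\bigl(\sqrt3-(1+\beta)\xi\bigr)^2 .
\]
This function of $\xi$ is convex, is below $1.18$ at $\xi_0$, and equals $C_3^2$ at $1$.

(c) We have $|y|^2\le(1+\beta^2)y_1^2+y_3^2$. For $y_1$ in $[0,\frac{7\alpha}6]$, $[\frac{7\alpha}6,\frac34]$ and $[\frac34,1]$, bound $y_3$ respectively by
\[
1,\qquad \sqrt2-\tfrac67y_1,\qquad \sqrt2-y_1+\sqrt2\beta(1-y_1).
\]
On each interval we obtain a convex bound on $|y|^2$. The endpoint values are $1$ at $0$, less than $1.26$ at $\frac{7\alpha}6$, less than $1.23$ at $\frac34$, and $C_3^2$ at $1$.
\end{proof}

The next lemma is the core of the argument. It treats a time at which $A$ and $B$ are in progress, a third crossing $N$ begins, and one of the three ends.

\begin{lemma}\label{lem:cell}
Let $\omega>0$, and let $T=T(\emptyset)+(a,b,c)$ be an admissible table on $\{A,B\}$ with $a,b,c-a,c-b\le\omega$ and $c\le\sqrt2\,\omega$. For $S\subseteq\{A,B\}$ define
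\[
F(S)=T(S),\qquad F(S\cup\{N\})=\min_{R\subseteq S}\Bigl(T(S\setminus R)+\omega\sqrt{|R|+1}\Bigr).
\]
For each $J\in\{A,B,N\}$ there is an admissible table $T'$ on $\{A,B,N\}\setminus\{J\}$ with the following properties.
\begin{enumerate}
\setlength\itemsep{0em}
\item[(i)] $T'(S)\ge F(S\cup\{J\})$ for every $S$.
\item[(ii)] Each piece of $T'$ is the restriction to the plane $x_J=1$ of an affine function $h(x_A,x_B,x_N)$ such that $|\nabla h|\le C_3\,\omega$ and $h(S)\le T(S)$ for all $S\subseteq\{A,B\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $\omega=1$ and $T(\emptyset)=0$.

\medskip\noindent\emph{Case 1: $J=N$.}
The table $S\mapsto F(S\cup\{N\})-1$ is the $(\alpha,1+\beta/\alpha)$-truncation of $T$. Take $T'(S)=F(S\cup\{N\})$. For a piece $h_0$ of the truncation, take $h=h_0+x_N$. By Lemma~\ref{lem:trunc}, $T'$ is admissible, $h_0\le T$ at the corners, and $|\nabla h|^2\le\alpha^2+\beta^2+1$.

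\medskip
By symmetry, it remains to treat $J=A$. Put
\begin{align*}
p&=F(AN)=\min\{a+1,\ \sqrt2\},\\
q&=F(ABN)=\min\{c+1,\ a+\sqrt2,\ b+\sqrt2,\ \sqrt3\}.
\end{align*}
Note that $a\le p\le q$ and $c\le q$. The values of $T'$ at $\emptyset,B,N,BN$ will be $a,c,p',q'$ with $p'\ge p$ and $q'\ge q$, which gives (i). A piece of $T'$ determines the last two entries of $\nabla h=(y_A,y_B,y_N)$, and we are free to choose $y_A$. The inequalities $h(A)\le a$ and $h(AB)\le c$ hold automatically. So, apart from admissibility and the norm of the gradient, we have to check that
\[
h(\emptyset)=h(A)-y_A\le0\qquad\text{and}\qquad h(B)=h(AB)-y_A\le b .
\]

\noindent\emph{Case 2: $T$ has type I and $q+a\le p+c$.}
Take $p'=p$ and $q'=q$. Then $a'=c-a$ and $b'=p-a$ are at most $\min\{1,\sqrt2-a\}$, and $a'\le b$. Moreover,
\[
a'+b'\ \ge\ c'=\min\{a'+1,\ \sqrt2,\ b+\sqrt2-a,\ \sqrt2-a+\beta\}.
\]
The first and third terms are at least $a'+b'$, and the other two are at least $(1+\beta)\ell'$. Hence $T'$ has type I.

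Choose $y_A=a$ for both pieces. Then $h(\emptyset)=0$ and $h(B)\le c-a\le b$. Both gradients have $0\le y_B\le c-a$, $0\le y_N\le p-a$ and $y_B+y_N=q-a$. Since $c,p,q-a\le\sqrt2$ and $q\le\sqrt3$, Lemma~\ref{lem:norm}(a) applies.

\medskip\noindent\emph{Case 3: $T$ has type I and $q+a>p+c$.}
From $q\le c+1$ we get $p<a+1$, so $p=\sqrt2$ and $a>\alpha$. Let $\mu=c-a$ and $\nu=q-c\le1$. We have $\mu<q-p\le\min\{b,\beta\}$. In particular $c<a+b$, so the definition of type I yields $\mu\ge\beta a$. Set
\[
\eta=\min\bigl\{q-p,\ \max\{\mu,\beta\nu\}\bigr\},\qquad \varepsilon=\eta-\mu\in[0,\beta],
\]
and take $p'=q-\eta$ and $q'=q$. Then $T'=a+(\mu,\ \nu-\varepsilon,\ \mu+\nu)$, where
\[
\nu-\varepsilon=p'-a\ge\sqrt2-a\ge\alpha>\mu .
\]
If $\varepsilon=0$, then $T'$ has type I. If $\varepsilon>0$, then it has type II, because $u'=\eta\le\beta\nu=\beta v'$ and
\[
m'=\mu\ge\beta a\ge\beta(\sqrt2-\ell')\ge\beta(\sqrt2\,v'-\ell').
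\]

The pieces of $T'$ extend to the functions with $h(\emptyset)=0$ and gradients
\[
y=(a,\ \mu,\ \nu-\varepsilon),\qquad \tilde y=(a-\varepsilon,\ \eta,\ \nu).
\]
Both gradients lie in $[0,1]^3$, and both functions have $h(B)\le\eta\le b$. If $\eta=q-p$, then in each gradient the middle entry is at most $\beta$ and the other two add up to $p'=\sqrt2$, so Lemma~\ref{lem:norm}(a) applies. Otherwise $\eta=\max\{\mu,\beta\nu\}\ge\beta\max\{a,\nu\}$. The entries of $\tilde y$ add up to $q$, so Lemma~\ref{lem:norm}(b) applies to $\tilde y$. If $y\ne\tilde y$, then $\beta\nu>\mu\ge\beta a$, and therefore
\[
|\tilde y|^2-|y|^2=\varepsilon\bigl(2(\nu-a)+2\mu+\varepsilon\bigr)\ge0 .
\]

\medskip
In the last two cases $T$ has type II. Then $m<u\le\beta v\le\beta$, and so $q=\min\{c+1,\ m+\sqrt2\}$.

\medskip\noindent\emph{Case 4: $T$ has type II and $a\le b$.}
Here $a=m<\alpha$ and $p=a+1$. Take $p'=p$ and $q'=q$. Then $T'=a+(v,\ 1,\ \min\{v+1,\sqrt2\})$ has type I. Choose $y_A=u=c-b$ for both pieces. Then $h(\emptyset)=m-u<0$ and $h(B)\le c-u=b$. Since $y_A\le\beta$ and $y_B+y_N\le\sqrt2$, Lemma~\ref{lem:norm}(a) applies.

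\medskip\noindent\emph{Case 5: $T$ has type II and $a>b$.}
Here $a=\ell$ and $b=m$. Both $c+1$ and $m+\sqrt2$ are at least $m+p$, so $q-p\ge m$. Also $q-p\le u$: use $q\le c+1$ if $p=a+1$, and $q\le m+\sqrt2$ if $p=\sqrt2$. Let $\nu=p-a\in[\alpha,1]$, set
\[
\eta=\max\bigl\{q-p,\ \min\{u,\beta\nu\}\bigr\}\in[m,u],\qquad\delta=u-\eta,
\]
and take $p'=p$ and $q'=p+\eta$. Since $u<\nu$ and $\min\{u,\beta\nu\}\le\eta\le u$, the table $T'=a+(u,\ \nu,\ \nu+\eta)$ has type I.

Extend its pieces with the gradients
\[
y=(v,\ u,\ \nu-\delta),\qquad\tilde y=(v-\delta,\ u-\delta,\ \nu),
\]
which lie in $[0,1]^3$. For both we have $h(A)=a$ and $y_A\ge v-\delta=a+\eta-m\ge a$, so $h(\emptyset)\le0$. For both we also have $h(B)=a+u-v=b$. In each gradient the middle entry is at most $\beta$, and the other two add up to $p+\eta-m$.

If $\eta=q-p$, this sum is $q-m\le\sqrt2$, and Lemma~\ref{lem:norm}(a) applies. Otherwise $\eta=\min\{u,\beta\nu\}$. Then $\eta-m\le v/7$ by~\eqref{eq:excess}, and the definition of type II gives
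\[
\eta-m\le\beta(\sqrt2-a)-\beta(\sqrt2\,v-a)=\sqrt2\beta(1-v).
\]
So Lemma~\ref{lem:norm}(c) applies to $y$. If $\tilde y\ne y$, then $\beta\nu<u\le\beta v$, and therefore
\[
|y|^2-|\tilde y|^2=\delta\bigl(2(v-\nu)+2u-\delta\bigr)\ge0 .\qedhere
\]
\end{proof}

We can now carry out the sweep.

\begin{theorem}\label{thm:26}
In $\Gc{26}$, for all non-negative weights and all corners $s,t$,
\[
\SGP\le\sqrt{9-2\sqrt2-2\sqrt6}\;\SP .
\]
The constant is best possible, that is, $\rho(3,3)=C_3$.
\end{theorem}

\begin{proof}
The lower bound is Observation~\ref{obs:lower} with $y=(1,\alpha,\beta)$. For the upper bound we construct a schedule of cost at most $C_3\Lambda$, using only the windows and the numbers $\omega_i$ and $x_{ij}$.

There are finitely many schedules, so by continuity we may assume that all $\omega_i$ are positive. If two consecutive times have the same active crossings, merge them, keeping the smaller weight and adding the two vectors $x_i$. This does not increase $\Lambda$, and every schedule for the new data gives one of equal cost for the old data. Hence we may assume that two consecutive times have at most two active crossings in common.

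We maintain a set $E$ of \emph{closed} crossings, a set $D$ of at most two \emph{open} crossings, an admissible table $T$ on $D$, and the part $L$ of the sum $\Lambda$ processed so far. The \emph{progress} vector $x\in[0,1]^D$ records the sum of the processed $x_{ij}$ for each open crossing $j$. The invariants are:
\begin{enumerate}
\setlength\itemsep{0em}
\item[(I1)] For every $S\subseteq D$, the set $E\cup S$ has a schedule of cost at most $T(S)$.
\item[(I2)] $\widehat T(x)\le C_3L$.
\end{enumerate}
Initially $E=D=\emptyset$ and $T=L=0$. At time $i$ we use four operations, always with all of $D$ active at $i$.

\emph{Open} a crossing $N$ active at $i$, when $|D|\le1$. Give it progress $0$, and set $T(S\cup\{N\})=T(S)+\omega_i$. The new table is affine and admissible. Scheduling $N$ alone at time $i$ gives (I1), and $\widehat T(x)$ is unchanged.

\emph{Close} an open crossing $J$ with progress $1$. Move it to $E$, and replace $T$ by $S\mapsto T(S\cup\{J\})$. This table is admissible, (I1) persists, and $\widehat T(x)$ is unchanged.

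\emph{Advance} from $x$ to $x'$, adding $\omega_i|x'-x|$ to $L$. Replace $T$ by its $(\omega_i,\sqrt2)$-truncation $T'$. If $|D|=1$, this means capping the increment of $T$ at $\omega_i$, and if $D=\emptyset$ nothing changes. Each lowered value is obtained from an old one by adding a batch at time $i$, so (I1) persists. By Lemma~\ref{lem:trunc}, or trivially if $|D|\le1$, the function $\widehat{T'}$ is at most $\widehat T$ and has Lipschitz constant at most $C_2\,\omega_i\le C_3\,\omega_i$. This gives (I2).

\emph{Exchange}, when $D=\{A,B\}$ and $T$ has just been truncated. A crossing $N$ active at $i$ enters with progress $0$, the progress vector moves from $x$ to $x'$ in $[0,1]^3$, and a crossing $J$ with $x'_J=1$ is closed. Add $\omega_i|x'-x|$ to $L$, and replace $T$ by the table $T'$ of Lemma~\ref{lem:cell}. Each value of $F$ is a value of $T$, possibly plus the cost of a batch at time $i$ covering the missing crossings. So (i) gives (I1). Let $h$ be the extension in (ii) of a piece that attains $\widehat{T'}$ at $x'$. Since $x_N=0$,
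\[
\widehat{T'}(x')=h(x')\le h(x)+C_3\,\omega_i|x'-x|\le\widehat T(x)+C_3\,\omega_i|x'-x| ,
\]
which gives (I2).

Just before time $i$, the open crossings are those active at both $i-1$ and $i$. If at most two crossings are active at $i$, open the new ones and advance by $x_i$. If three are active, open crossings until $|D|=2$, advance by the zero vector, and exchange with $x'=x+x_i$. A suitable $J$ exists because at least one of the three windows ends at $i$. In both cases, finish by closing all open crossings whose windows end at $i$.

After the last time, all crossings are closed and $L=\Lambda$. By (I1) and (I2), they have a schedule of cost at most $T(\emptyset)\le C_3\Lambda$. Lemma~\ref{lem:schedule} and~\eqref{eq:frac} complete the proof.
\end{proof}

\subsection{Ratios $\frac{\SGP}{\SVP}$ and $\frac{\SVP}{\SP}$}

Combining Theorem~\ref{thm:26} with~\eqref{eq:order} extends the bound of~\cite{NKT} to all weights, and also bounds the error of any-angle paths. Tightness of the first bound comes from the example in Observation~\ref{obs:lower}.

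\begin{corollary}
In the cubic mesh of $\mathbb R^3$ with arbitrary non-negative weights, $\SGP\le C_3\SVP$ in $\Gc{26}$, and this is tight. Moreover, $\SVP\le C_3\SP$.
\end{corollary}

\subsection{Ratios in $\Gc{18}$ and $\Gc6$}

For the remaining graphs we distribute the cost of a schedule among the crossings. The next observation holds for all $d$ and $r$.

\begin{observation}\label{obs:prices}
Suppose that a schedule for all the crossings has cost at most $\sum_jy_j$. Suppose also that, at each time $i$, the \emph{prices} $y_j$ of the active crossings form a vector of norm at most $K\omega_i$. Then the schedule has cost at most $K\Lambda$.
\end{observation}

Indeed, $\sum_jy_j=\sum_i\sum_jy_jx_{ij}\le\sum_iK\omega_i|x_i|$ by the Cauchy--Schwarz inequality.

We also use the dual form of Edmonds' matching polytope theorem~\cite{Edmonds}. For any finite graph with real edge values $\gamma_{jk}$, there are numbers $\pi_j\ge0$ for the vertices, and $z_U\ge0$ for the vertex sets $U$ of odd size at least $3$, with two properties. First, $\pi_j+\pi_k+\sum_{U\ni j,k}z_U\ge\gamma_{jk}$ for each edge $jk$. Second, the maximum value of a matching is $\sum_j\pi_j+\sum_U\frac{|U|-1}2z_U$.

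\begin{theorem}\label{thm:18}
The worst-case ratio is $\frac{1+\sqrt2}{\sqrt3}$ in $\Gc{18}$, and $\sqrt3$ in $\Gc6$.
\end{theorem}

\begin{proof}
Unit weights with $s=(0,0,0)$ and $t=(1,1,1)$ give both lower bounds. Let $c_j$ be the smallest weight $\omega_i$ in the window of crossing $j$. For $\Gc6$, schedule each crossing alone at cost $c_j$, and apply Observation~\ref{obs:prices} with $y_j=c_j$.

For $\Gc{18}$, join two crossings $j,k$ when their windows meet. Let $c_{jk}$ be the cost of the cheapest batch consisting of $j$ and $k$, and let $\gamma_{jk}=c_j+c_k-c_{jk}$. Schedule the pairs of a maximum-value matching together, and the other crossings alone. By Edmonds' theorem the cost is $\sum_jy_j$, where
\[
y_j=c_j-\pi_j-\sum_{U\ni j}\frac{|U|-1}{2|U|}\,z_U\ \le\ c_j-\pi_j-\frac{Z_j}3,\qquad Z_j=\sum_{U\ni j}z_U .
\]
Every crossing $j$ active at time $i$ has $y_j\le\omega_i-Z_j/3$. Let $k$ be another crossing active at $i$, and put $Z_{jk}=\sum_{U\ni j,k}z_U\le\min\{Z_j,Z_k\}$. Then
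\[
y_j+y_k\le c_{jk}+Z_{jk}-\frac{Z_j+Z_k}3\le\sqrt2\,\omega_i+\frac{Z_j}3 .
\]
It follows that $y_j\le\omega_i$ and $2y_j+y_k\le(1+\sqrt2)\omega_i$. Both inequalities remain true when negative prices are raised to $0$, which we now do.

Let $\xi\omega_i$ be the largest price at time $i$, with $\xi\in[0,1]$, and let $\xi_0=(1+\sqrt2)/3$. If $\xi\le\xi_0$, the price vector has squared norm at most $3\xi_0^2\omega_i^2$. Otherwise its squared norm is at most $\bigl(\xi^2+2(1+\sqrt2-2\xi)^2\bigr)\omega_i^2$. The first factor is convex in $\xi$. It equals $3\xi_0^2$ at $\xi_0$, and $1+2\alpha^2<3\xi_0^2$ at $1$. So Observation~\ref{obs:prices} applies with $K=\sqrt3\,\xi_0$.
\end{proof}

\section{Cubic meshes in higher dimensions}

The upper bound below adapts the classical pricing analysis of the greedy set cover algorithm, see Chv\'atal~\cite{Chvatal}.

\begin{theorem}\label{thm:d}
For all $1\le r\le d$,
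\[
\max\Bigl\{C_r,\sqrt{d/r}\Bigr\}\le\rho(d,r)\le\sqrt{H_r+d/r-1}.
\]
In particular, $\rho(d,1)=\sqrt d$ and $\frac12\sqrt{H_d}\le\rho(d,d)\le\sqrt{H_d}$.
\end{theorem}

\begin{proof}
For the lower bound, apply Observation~\ref{obs:lower} to $(g_1,\dots,g_r,0,\dots,0)$ and to $(1,\dots,1)/\sqrt r$. Since $g_j\ge1/(2\sqrt j)$, we have $C_r\ge\frac12\sqrt{H_r}$.

For the upper bound, repeatedly choose a batch of unscheduled crossings with the smallest cost per crossing, and let this quotient be the price of each of its crossings. The prices add up to the cost of the schedule.

Fix a time $i$, and list its active crossings in the reverse of the order in which they were scheduled. Just before the $k$-th of them was scheduled, at least $k$ of them were unscheduled. So a batch of size $\min\{k,r\}$ was available at time $i$, and the $k$-th price is at most $\omega_i/\sqrt{\min\{k,r\}}$. The squared prices at time $i$ therefore add up to at most $\omega_i^2\bigl(H_r+\frac{d-r}r\bigr)$, and Observation~\ref{obs:prices} applies.
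\end{proof}

The values for $d=2$ and $d=3$ might suggest that $\rho(d,d)=C_d$ in general. This is false.

\begin{proposition}\label{prop:large}
For all sufficiently large $d$ we have $\rho(d,d)>C_d$, even if the weights are restricted to $\{1,\infty\}$.
\end{proposition}

\begin{proof}
Let $M$ be a sufficiently large absolute constant. Put $k=4M$, $k'=9M$ and $L=1/g_k$, and let $d\ge k'+10$. As $M\to\infty$, we have $Lg_j\to1$ for $|j-k|\le10$, and $Lg_j\to2/3$ for $|j-k'|\le10$.

Let $g=(g_1,\dots,g_d)$. Define $o\in\mathbb R^d$ by $o_{\kappa\pm i}=i/10$ for $\kappa\in\{k,k'\}$ and $1\le i\le10$, with all other entries $0$. Give weight $1$ to the cells that meet the line $x(\tau)=o+\tau g$, and weight $\infty$ to the others. Let $s$ and $t$ be corners of cells containing $x(0)$ and $x(W)$. We let $W\to\infty$ with $d$ fixed. Clearly $\SP\le C_dW+O(1)$.

Consider a grid path from $s$ to $t$ of finite weighted length. Each of its edges lies in a cell that contains some point $x(\tau)$. Fix such a $\tau$ and call it the \emph{parameter} of the edge. An edge with displacement $\Delta$ has \emph{slack} $|\Delta|-g\cdot\Delta\ge0$. The slack is zero only if $\Delta=(1,\dots,1,0,\dots,0)$, and otherwise it is at least a positive constant depending on $d$. The length of the path is its total slack plus $g\cdot(t-s)=C_d^2W+O(1)$. It therefore suffices to find $\Omega(W)$ edges with positive slack.

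Call $\tau_0$ \emph{aligned} if every entry of $\tau_0g$ is within $10^{-3}$ of an integer. By the uniform recurrence of linear flows on a torus, every interval of some fixed length contains an aligned value. Let $\tau_0\in[3,W-10L-3]$ be aligned. Take a subpath whose first coordinate goes from $\lceil\tau_0\rceil$ to $\lceil\tau_0+10L\rceil$ and stays between these values. There are $\Omega(W)$ disjoint subpaths of this kind, and we claim that each has an edge with positive slack.

Since $x_1(\tau)=\tau$, the parameters on the subpath lie in $[\tau_0-1,\tau_0+10L+2]$. Let $\tau$ be in this range and $\kappa\in\{k,k'\}$. For large $M$, the ten numbers $x_{\kappa+i}(\tau)$, $1\le i\le10$, leave no gap longer than $0.11$ modulo $1$, because $L(g_{\kappa+i}-g_\kappa)\to0$. The same holds for the ten numbers $x_{\kappa-i}(\tau)$.

Suppose that all edges of the subpath have zero slack. Among those that increase coordinate $\kappa$, take two consecutive ones, with parameters $\tau$ and $\tau'$.
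\begin{itemize}
\item If $j<\kappa$, both edges increase coordinate $j$, so $x_j(\tau)\le z\le x_j(\tau')$ for some integer $z$. Choose $j\in[\kappa-10,\kappa-1]$ such that $x_j(\tau)$ has fractional part in $(0,0.11]$. Then $(\tau'-\tau)g_j\ge0.89$.
\item If $j>\kappa$, coordinate $j$ has a constant value $z$ between the two edges, so $x_j(\tau)\ge z-1$ and $x_j(\tau')\le z+1$. Choose $j\in[\kappa+1,\kappa+10]$ such that $x_j(\tau)$ has fractional part in $[0.89,1)$. Then $(\tau'-\tau)g_j\le1.11$.
\end{itemize}
For large $M$, the difference $\tau'-\tau$ thus lies in $[0.88L,1.12L]$ if $\kappa=k$, and in $[1.32L,1.68L]$ if $\kappa=k'$. A difference of the second kind does occur, since coordinate $k'$ grows by at least $(10L-3)g_{k'}-2\ge2$ along the subpath. Every edge that increases coordinate $k'$ also increases coordinate $k$, so this difference is a sum of one or more differences of the first kind. This is impossible, as $1.12<1.32$ and $1.68<2\cdot0.88$.
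\end{proof}

\section{Planar convex meshes}\label{sec:plane}

We now let the cells be arbitrary convex polygons that meet edge to edge. The grid graph joins every two corners of a common cell. For squares and regular hexagons these are the graphs $\Gc8$ and $\Gc{12}$ of~\cite{BEOS}.

\begin{definition}
A planar mesh has \emph{viewing angle at most $\theta$}, where $0<\theta<\pi$, if $\angle v'vv''\le\theta$ whenever $v'v''$ is an edge of a cell and $v$ is another corner of that cell.
\end{definition}

The proof below interpolates grid distances linearly along the edges of the mesh, a device used algorithmically in Field~D$^*$~\cite{FS}.

\begin{lemma}\label{lem:plane}
Let $Q$ be a cell of a mesh with viewing angle at most $\theta$. Let $f$ be a function on the boundary of $Q$ that is affine on each edge, with $|f(v)-f(v')|\le\omega|v-v'|$ for all corners $v,v'$ of $Q$. Then, for all boundary points $p,q$,
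\[
f(q)-f(p)\le\frac{\omega\,|q-p|}{\cos(\theta/2)} .
\]
\end{lemma}

\begin{proof}
The claim is clear if $p$ and $q$ share an edge. Otherwise write $p=(1-\lambda)v_1+\lambda v_2$ and $q=(1-\mu)v_4+\mu v_3$, where $v_1v_2$ and $v_3v_4$ are distinct edges and $v_1,v_2,v_3,v_4$ are in counterclockwise order. We allow $v_2=v_3$ or $v_4=v_1$. After a reflection and relabeling we may assume $\lambda\le\mu$. Then
\[
q-p=(1-\mu)(v_4-v_1)+(\mu-\lambda)(v_3-v_1)+\lambda(v_3-v_2),
\]
and the same identity holds for the values of $f$. Hence $f(q)-f(p)\le\omega X$, where
\[
X=(1-\mu)|v_4-v_1|+(\mu-\lambda)|v_3-v_1|+\lambda|v_3-v_2| .
\]
When they are non-zero, the vectors $v_4-v_1$ and $v_3-v_2$ are both turned counterclockwise from $v_3-v_1$, by the angles $\angle v_3v_1v_4\le\theta$ and $\angle v_1v_3v_2\le\theta$. So all three vectors lie in a cone of angle $\theta$. Projecting onto its bisector gives $|q-p|\ge X\cos(\theta/2)$.
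\end{proof}

\begin{theorem}\label{thm:plane}
In a planar mesh with viewing angle at most $\theta$, with all corners of each cell pairwise joined, for all non-negative weights and all corners $s,t$,
\[
\SGP\le\frac{\SP}{\cos(\theta/2)} .
\]
For each $\theta\in[\pi/3,\pi)$ there is such a mesh for which the constant is best possible.
\end{theorem}

\begin{proof}
Let $\Pi$ be a path from $s$ to $t$ of finite weighted length, and define $p_i$, $Q_i$ and $\omega_i$ as in Section~\ref{sec:schedules}. Deleting a point $p_i$ interior to a cell does not increase $\sum_i\omega_i|p_i-p_{i-1}|$. So we may assume that $p_{i-1}$ and $p_i$ lie on the boundary of $Q_i$, and that this sum is at most $\lVert\Pi\rVert$.

Let $f(v)$ be the weighted distance from $s$ to $v$ in the grid graph. It is finite at the corners of every $Q_i$, because consecutive cells share a corner. Extend $f$ affinely along the edges of these cells. Lemma~\ref{lem:plane} applies to $Q_i$ with $\omega=\omega_i$, so
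\[
\SGP=\sum_i\bigl(f(p_i)-f(p_{i-1})\bigr)\le\frac{\lVert\Pi\rVert}{\cos(\theta/2)} .
\]

For tightness, take a triangle with largest angle $\theta$. Consider the lattice triangulation formed by translates of this triangle and of its point reflection, with unit weights. Every edge makes an angle of at least $\theta/2$ with the bisector of the largest angle. The argument of Observation~\ref{obs:lower} applies to the vector of length $1/\cos(\theta/2)$ along that bisector.
\end{proof}

In a regular $k$-gon, every edge is seen from the other corners under the angle $\pi/k$. For $k=3,4,6$, Theorem~\ref{thm:plane} gives $\frac2{\sqrt3}$, $\frac2{\sqrt{2+\sqrt2}}$ and $\frac2{\sqrt{2+\sqrt3}}$, which are the main bounds of~\cite{BEOStri,BEOS}. For a triangulation, only the largest angle matters.

\begin{corollary}
In a planar triangulation with no obtuse angle and arbitrary non-negative weights, $\SGP\le\sqrt2\,\SP$, however thin the triangles are.
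\end{corollary}

\section{Conclusions}

The worst-case ratios of the $6$-, $18$- and $26$-neighbor graphs on the corners of the weighted cubic mesh are now known exactly. In higher dimensions, the ratio for $3^d-1$ neighbors grows like $\sqrt{\log d}$. In the plane, one angle controls the ratio for all convex meshes with all chords allowed.

We have not determined $\rho(d,d)$ exactly for any $d\ge4$. It would be interesting to find the first dimension in which it exceeds $C_d$, and to decide whether $\rho(d,d)/\sqrt{\ln d}$ converges. By Theorem~\ref{thm:d}, the limit would lie in $[\frac12,1]$. Our results also leave open the exact worst case of $\frac{\SVP}{\SP}$, both for squares and for cubes.

\end{document}
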